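# Finite-Sample Analysis of Reweighted Prediction-Powered Linear Regression: Gaussian-Width Bounds for Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have $\Sigma:=\mathbb E[XX^\top]\succ0$, and let $f$ be a fixed predictor. No linear model is assumed. The target and the two residuals are

$$\theta^\star:=\Sigma^{-1}\mathbb E[XY],\qquad \varepsilon:=Y-X^\top\theta^\star,\qquad r:=f(X)-X^\top\theta^\star .$$

The data are $n$ copies $(X_i,Y_i)$ of $(X,Y)$ and $N$ copies $\tilde X_j$ of $X$, all independent.

Unmarked norms are Euclidean or operator norms, and $\|Z\|_{\psi_p}:=\inf\{b>0:\mathbb Ee^{|Z/b|^p}\le2\}$. The constants $c,C$ are absolute unless stated otherwise. A random vector $Z$ is *$b$-sub-Gaussian on an event $\mathcal E$* if $\|u^\top Z\,\mathbf 1_{\mathcal E}\|_{\psi_2}\le b\|u\|$ for all $u$.

**PPI estimator.** Fix $\lambda\in[0,1]$. Write the data as $m=n+N$ rows $(x_i,a_i,y_i)$, of the form

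$$\Big(X_i,\ \frac{1-\lambda}{n},\ \frac{Y_i-\lambda f(X_i)}{n}\Big)\quad\text{or}\quad\Big(\tilde X_j,\ \frac\lambda N,\ \frac{\lambda f(\tilde X_j)}{N}\Big).\tag{1}$$

Up to an additive constant, the prediction-powered inference (PPI) loss of [2, 3] is $\sum_i\{\tfrac12a_i(x_i^\top\theta)^2-y_ix_i^\top\theta\}$. Call its minimizer $\hat\theta^{\rm PP}_\lambda$, and put $\hat\Sigma:=\sum_ia_ix_ix_i^\top$.

**Reweighted estimator.** We multiply the $i$th term of this loss by a weight $w_i$ that depends only on the covariates. Let

$$\phi(q):=\frac{2}{1+\sqrt{1-4\min(q,3/16)}}\in[1,4/3],\qquad q\ge0 .$$

This function is 4-Lipschitz. On $[0,3/16]$ it satisfies $\phi=1+q\phi^2$ and $q\phi'\le2/3$. Define

$$w_i=\phi(q_i),\qquad q_i=a_ix_i^\top Gx_i,\qquad G=\Big(\sum_jw_ja_jx_jx_j^\top\Big)^{-1},\qquad \hat\theta_\lambda:=G\sum_iw_ix_iy_i.\tag{2}$$

If $\hat\Sigma$ is singular, set $\hat\theta_\lambda=0$. Otherwise the weights exist and are unique. Indeed, moving $w\in[1,4/3]^m$ by $h$ in sup norm changes each $q_i$ by a factor of at most $e^h$. Hence $w\mapsto(\phi(q_i))_i$ is a $2/3$-contraction, and iterating it computes the weights at a geometric rate.

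**Earlier work.** The main result of [1] is a bound of order $\sqrt{(d+\log(1/\delta))/\min(n,N)}$ on the Euclidean error of $\hat\theta^{\rm PP}_\lambda$. It requires $\min(n,N)\gtrsim d+\log(1/\delta)$. It also assumes $\mathbb E[\varepsilon\mid X]=0$, under which its best tuning is $\lambda=0$. For mean estimation, exact finite-sample PPI variances are given in [4].

The obstacle to bounds in other norms is that misspecified least squares can have bias of order $d/n$ in a single direction [5, 6]. A one-step correction gives normal limits for a contrast when $d=o(n^{2/3})$, up to logarithms [6]. Higher-order corrections reach $d\log^2(en)=o(n)$ under fourth moments [7]; see [8, 9] for related nearly linear regimes. These works give moment bounds or normal approximations for one functional at a time, and [6, 7] need fewer moments than we do. The sup-norm error of misspecified least squares is studied in [10].

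Rescaling rows by leverage to reduce inversion bias is due to [11, 12], who use the leverages of a known full matrix. The weights (2) are a self-consistent version of that idea. The contraction argument follows the one for Lewis weights [13].

**Results.** For sub-Gaussian covariates and residuals, we show that the whole error vector of $\hat\theta_\lambda$ is sub-Gaussian on an event of high probability. One estimator therefore obeys a Gaussian-width bound in every seminorm, at confidence levels up to exponential. With $\lambda=N/(n+N)$, it suffices that $n+N\gtrsim d+\log(1/\delta)$ and $\min(n,N)\gtrsim\log(d/\delta)$. To our knowledge, such a bound at linear sample size is new even for $\lambda=0$.

Section 3 treats stratified sampling. Section 4 shows that the unweighted estimator violates the bound, and that the bound is minimax optimal when $n\gtrsim d+\log(1/\delta)$. Section 5 obtains the exact variance with a data-driven $\lambda$.

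## 2 Finite-Sample Error Bound for the Reweighted PPI Estimator

**Assumptions.**

(A1) $\|u^\top\Sigma^{-1/2}X\|_{\psi_2}\le K\|u\|$ for all $u$, where $K\ge1$.

(A2) $\|\varepsilon\|_{\psi_2}\le K_\varepsilon$ and $\|r\|_{\psi_2}\le K_r$.

For a bounded set $T\subset\mathbb R^d$, let $\|v\|_T:=\sup_{u\in T}|u^\top v|$. Every seminorm has this form. With $g\sim N(0,I_d)$, define

$$\Gamma_\delta(T):=\mathbb E\|\Sigma^{-1/2}g\|_T+\sqrt{\log(1/\delta)}\,\sup_{u\in T}\|\Sigma^{-1/2}u\|,\qquad s_\lambda:=\frac{\|\varepsilon-\lambda r\|_{\psi_2}}{\sqrt n}+\frac{\lambda K_r}{\sqrt N}.$$

**Theorem 1.** *Assume (A1)–(A2), and let $\lambda\in[0,1]$ and $\delta\in(0,1/2]$. There is an absolute constant $C_1$ such that the following holds if*

$$\min\Big\{\frac n{1-\lambda},\frac N\lambda\Big\}\ge C_1K^4\Big(d+\log\frac K\delta\Big),\qquad \min(n,N)\ge\log\frac{Kd}\delta .\tag{3}$$

*The vector $\Sigma^{1/2}(\hat\theta_\lambda-\theta^\star)$ is $CKs_\lambda$-sub-Gaussian on an event of probability at least $1-\delta$. Moreover, for each bounded $T$, with probability at least $1-\delta$,*

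$$\|\hat\theta_\lambda-\theta^\star\|_T\le CK\,s_\lambda\,\Gamma_\delta(T).\tag{4}$$

**Comparison with [1].** The estimator does not depend on $T$, $\delta$, $K$ or $\Sigma$. If $\Sigma\succeq\kappa_0I$, then $\Gamma_\delta(T)$ is at most $C\kappa_0^{-1/2}$ times the following quantities.

| Error | Factor |
|---|---|
| Euclidean norm | $\sqrt{d+\log(1/\delta)}$ |
| largest coordinate | $\sqrt{\log(d/\delta)}$ |
| one unit contrast | $\sqrt{\log(1/\delta)}$ |

The constant $K_X$ of [1] allows $K=K_X/\sqrt{\kappa_0}$. The sample-size condition of [1] therefore implies (3), up to its constant and the term $\log K$. Condition (3) also allows $n\ll d$.

The first line of the table recovers the bound of [1] with one change: $\|\varepsilon-\lambda r\|_{\psi_2}$ replaces the standard deviation. The version with the standard deviation is false if the constant does not depend on the noise law. To see this, take $d=1$, $\lambda=0$ and $X$ a random sign. Let $\varepsilon$ be independent of $X$, equal to $\pm1$ with probability $2\delta/n$ each and to $0$ otherwise. For $\delta\le1/8$, with probability at least $2\delta$ exactly one $\varepsilon_i$ is nonzero, and the error is then $1/n$. The bound in [1] is $C\sqrt{\delta\log(1/\delta)}/n$, which is smaller for small $\delta$.

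**A statement for independent rows.** We prove a more general result, which also controls the linearization error. Consider independent rows with deterministic $a_i\ge0$, and put $\xi_i:=y_i-a_ix_i^\top\theta^\star$. Assume

$$\sum_ia_i=1,\quad \sum_ia_i\mathbb E[x_ix_i^\top]=\Sigma,\quad\sum_i\mathbb E[x_i\xi_i]=0,\quad\|u^\top\Sigma^{-1/2}x_i\|_{\psi_2}\le K\|u\|,\quad\|\xi_i\|_{\psi_2}\le s_i.\tag{R}$$

Let $\hat\theta$ be given by (2), and set

$$\Delta:=\hat\theta-\theta^\star,\qquad L:=\Sigma^{-1}\sum_ix_i\xi_i,\qquad R:=\Delta-L.$$

**Theorem 2.** *Assume (R), and let $\delta\in(0,1/2]$.*

*(a) Let $\max_ia_i\le a\le1$, and define*

$$\ell:=\log\frac1{a\delta},\qquad D:=d+\ell,\qquad\eta:=K^4aD,\qquad s^2:=\sum_is_i^2+\ell\max_is_i^2 .$$

*If $\eta\le c$, there is an event of probability at least $1-\delta$ on which $\Sigma^{1/2}L$ is $CKs$-sub-Gaussian and $\Sigma^{1/2}R$ is $CK\sqrt\eta\,s$-sub-Gaussian.*

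*(b) If $1/\max_ia_i\ge C_1K^4(d+\log(K/\delta))$, then both conclusions of Theorem 1 hold for $\hat\theta$, with $s_\lambda$ replaced by*

$$s_*:=\Big(\sum_is_i^2+\log(Kd/\delta)\max_is_i^2\Big)^{1/2}.$$

We use two facts from [14].

* *Bernstein's inequality* (Theorem 2.8.1). Independent centered variables with $\psi_1$ norms $b_i$ have a sum at most $C(\|b\|_2\sqrt t+\|b\|_\infty t)$ in absolute value, with probability at least $1-2e^{-t}$.
* *Talagrand's comparison inequality* (Theorems 8.5.5 and 8.6.1). If $\|u^\top Z\|_{\psi_2}\le b\|u\|$ for all $u$, then with probability at least $1-2e^{-t}$,

$$\|Z\|_T\le Cb\Big(\mathbb E\|g\|_T+\sqrt t\,\sup_{u\in T}\|u\|\Big).\tag{5}$$

The weights are invariant under linear changes of coordinates, so we take $\Sigma=I$. We may assume $s>0$. The constant $c$ is chosen last.

**Step 1: A martingale lemma.** Let $\mathbb E_i$ be expectation given rows $1,\dots,i$. A norm with an extra subscript $i$ is taken over row $i$, with all other rows held fixed. The lemma is a self-normalized vector variant of the conditional-norm method of [15].

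**Lemma 3.** *Suppose random vectors $U_i$ satisfy $|u^\top U_i|\le\zeta_i(u)\,\omega_i$ for every unit vector $u$. Here $\zeta_i(u),\omega_i\ge0$, the variable $\omega_i$ does not depend on $u$, and*

$$\|\zeta_i(u)\|_{\psi_2,i}\le1,\qquad\|\omega_i\|_{\psi_2,i}\le b_i$$

*for deterministic $b_i$. Let $t>0$ and $b^2:=\sum_ib_i^2+t\max_ib_i^2$. Then $Z:=\sum_i(\mathbb E_i-\mathbb E_{i-1})U_i$ is $Cb$-sub-Gaussian on an event of probability at least $1-e^{-t}$.*

*Proof.* Discard indices with $b_i=0$. Put $\bar\zeta_i^2:=\mathbb E_i\zeta_i(u)^2$ and $\bar\omega_i^2:=\mathbb E_i\omega_i^2$. By Jensen's inequality,

$$\mathbb E_{i-1}e^{\bar\zeta_i^2}\le2,\qquad\mathbb E_{i-1}e^{\bar\omega_i^2/b_i^2}\le2 .$$

The increment $Z_i:=u^\top(\mathbb E_i-\mathbb E_{i-1})U_i$ satisfies $|Z_i|\le\bar\zeta_i\bar\omega_i+b_i$. It is conditionally centered with $\psi_1$ norm at most $Cb_i$. Hence $\mathbb E_{i-1}e^{\gamma Z_i}\le e^{C\gamma^2b_i^2}$ when $|\gamma|b_i\le c$.

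When $|\gamma|b_i>c$, use $\gamma Z_i\le\bar\zeta_i^2+\gamma^2\bar\omega_i^2+|\gamma|b_i$ and $2e^{|\gamma|b_i}\le e^{C\gamma^2b_i^2}$. In both cases $\mathbb E_{i-1}e^{\gamma Z_i-\gamma^2\bar\omega_i^2}\le e^{C\gamma^2b_i^2}$. Thus, for every real $\gamma$,

$$\mathbb E\exp\Big(\gamma u^\top Z-\gamma^2\sum_i\bar\omega_i^2\Big)\le e^{C\gamma^2b^2}.$$

By Chernoff's bound, $Z$ is $Cb$-sub-Gaussian on $\{\sum_i\bar\omega_i^2\le b^2\}$, an event that does not depend on $u$. With $b_*:=\max_ib_i$, we have $\mathbb E_{i-1}e^{\bar\omega_i^2/b_*^2}\le e^{b_i^2/b_*^2}$. So this event fails with probability at most $e^{-t}$. ∎

Take $U_i=x_i\xi_i$, $\zeta_i(u)=|u^\top x_i|/K$, $\omega_i=K|\xi_i|$ and $t=10\ell$. The lemma and its proof show that, on an event of probability at least $1-e^{-10\ell}$,

$$L\text{ is }CKs\text{-sub-Gaussian}\qquad\text{and}\qquad\sum_i\xi_i^2\le10s^2 .\tag{6}$$

**Step 2: A good event and a smooth cutoff.** Let $h_j:=a_j\|x_j\|^2$ and $Q^2:=\sum_j\|x_j\|^2\xi_j^2$. Define

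$$\Psi:=\frac1{C_0}\max\Big\{\frac{\|\hat\Sigma-I\|}{\sqrt\eta},\ \frac{\max_jh_j}{K^2aD},\ \frac{\|L\|+Q}{K\sqrt D\,s}\Big\}.$$

For a large absolute $C_0$, we have $\mathbb P(\Psi>1/2)\le Ce^{-10\ell}$. We check the four quantities in turn.

* For $\hat\Sigma$, apply Bernstein's inequality on a net of the sphere, using $\sum_ja_j^2\le a$.
* A net also gives $\mathbb P(\|x_j\|^2>CK^2(d+y))\le e^{-y}$. Take $y=10\ell+\log(1/a_j)$ and sum over $j$ with $a_j>0$. Since $a_j\log(1/a_j)\le a\ell$, this bounds $\max_jh_j$.
* For $\|L\|$, combine (5) and (6).
* Rows with $\|x_j\|^2\le CK^2D$ contribute at most $CK^2Ds^2$ to $Q^2$, by (6). By Cauchy–Schwarz, the other rows contribute a sum with mean at most $CK^2ds^2e^{-10\ell}$. Apply Markov's inequality to that sum.

A superscript $(i)$ means that a quantity is recomputed with $(x_i,y_i)$ replaced by $(0,0)$. Since $\sqrt\eta\ge K^2aD$,

$$|\Psi-\Psi^{(i)}|\le\beta_i:=\frac1{C_0}\Big(\frac{h_i}{K^2aD}+\frac{2\|x_i\||\xi_i|}{K\sqrt D\,s}\Big).$$

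Here $\|\beta_i\|_{L_4}\le C(a_i/a+s_i/s)$. Also $\mathbb P(\beta_i>1/2)\le Ce^{-10\ell}$, because $s\ge s_i\sqrt\ell$.

Put $\chi:=\min\{1,(2-\Psi)_+\}$ and $\chi_i:=\chi^{(i)}$. Then $|\chi-\chi_i|\le\beta_i$, and $\chi=\chi_i$ unless $\Psi>1/2$ or $\beta_i>1/2$. By Cauchy–Schwarz and $aD\le1$,

$$\kappa^2:=\sum_i\mathbb E(\chi-\chi_i)^2\le Ca^{-1}e^{-5\ell},\qquad\text{so}\qquad\sqrt D\,\kappa\le Ca\delta.\tag{7}$$

On $\{\Psi\le2\}$ we have $\|\hat\Sigma\|,\|G\|\le2$ and $h_j\le C\eta/K^2$. Consequently

$$q_j\le2h_j\le\tfrac3{16},\qquad0\le w_j-1\le8h_j,\qquad\|G-I\|\le C\sqrt\eta .$$

Write $R=(G-I)L+G\sum_j(w_j-1)x_j\xi_j$. For a unit vector $v$, Cauchy–Schwarz gives

$$\Big|\sum_j(w_j-1)\,v^\top x_j\,\xi_j\Big|\le8\,(v^\top\hat\Sigma v)^{1/2}\big(\max_jh_j\big)^{1/2}Q .$$

Therefore, on $\{\Psi\le2\}$,

$$\|R\|\le CK\sqrt{\eta D}\,s,\qquad\|\Delta\|\le CK\sqrt D\,s.\tag{8}$$

The same deterministic bounds hold for the recomputed quantities on $\{\Psi^{(i)}\le2\}$.

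**Step 3: Stability of the weights.** Let $\mathcal A_i:=\{\Psi\le2,\ \Psi^{(i)}\le2\}$. Throughout Steps 3 and 4, the rows other than $i$ are fixed with $\Psi^{(i)}\le2$. Every variable whose norm is taken is set to zero outside $\mathcal A_i$.

Write $H:=G^{(i)}$, $\nu_i:=w_i$, and $\nu_j:=w_j-w_j^{(i)}$ for $j\ne i$. Define

$$M_0:=\sum_{j\ne i}\nu_ja_jx_jx_j^\top,\qquad[v]_0^2:=\sum_{j\ne i}|\nu_j|a_j(x_j^\top v)^2 .$$

Let $M_1$ and $[v]_1^2$ be the same sums with $j=i$ included, so that $G^{-1}=H^{-1}+M_1$. For $k\in\{0,1\}$, Step 2 and Cauchy–Schwarz give

$$[v]_k^2\le C\eta\|v\|^2,\qquad|u^\top M_kv|\le[u]_k[v]_k .$$

Suppose $(H^{-1}+M_k)z=v$. Then $z=Hv-HM_kz$, and $[HM_kz]_k\le C\eta[z]_k\le[z]_k/2$. It follows that

$$[z]_k\le2[Hv]_k,\qquad|u^\top(z-Hv)|\le2[Hu]_k[Hv]_k.\tag{9}$$

Apply (9) with $k=1$ and $z=Gx_j$. Since $\phi$ is 4-Lipschitz, for $j\ne i$,

$$|\nu_j|\le4a_j|x_j^\top(G-H)x_j|\le8a_j[Hx_j]_1^2 .$$

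Let $\Lambda:=\sup_{\|v\|=1}\big\|[v]_1^2\big\|_{\psi_1,i}$, which is finite. The vector $Hx_j$ does not depend on row $i$, so $\|\nu_j\|_{\psi_1,i}\le32h_j\Lambda$. Substituting this into the definition of $[v]_1$ gives

$$\Lambda\le\tfrac43K^2a_i+64\Lambda\max_{j\ne i}h_j\le\tfrac43K^2a_i+\Lambda/2 .$$

Thus $\Lambda\le3K^2a_i$. For fixed unit vectors $u,v$ and $j\neq i$, we obtain

$$\begin{aligned}\|\nu_j\|_{\psi_1,i}&\le CK^2a_ih_j\le C\eta a_i,&\big\|[Hu]_0\big\|_{\psi_2,i}&\le C\sqrt{\eta a_i},\\ \|u^\top(G-H)v\|_{\psi_1,i}&\le CK^2a_i,&\big\|[Gu]_1\big\|_{\psi_2,i}&\le CK\sqrt{a_i}.\end{aligned}\tag{10}$$

**Step 4: The leave-one-out identity.** Put $z_i:=w_iGx_i$. The function $\phi$ was chosen so that

$$(H^{-1}+M_0)z_i=(G^{-1}-w_ia_ix_ix_i^\top)z_i=(w_i-w_i^2q_i)x_i=x_i .$$

So row $i$ enters the matrix that multiplies $x_i$ only through its effect on the other weights. By (9) with $k=0$,

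$$|u^\top(z_i-Hx_i)|\le2[Hu]_0[Hx_i]_0 .$$

We bound the last factor in two ways. Deterministically, $\sqrt{a_i}\,[Hx_i]_0\le C\sqrt{\eta h_i}\le C\eta$. In addition, by Hölder's inequality, (10) and $\operatorname{tr}\hat\Sigma^{(i)}\le2d$,

$$\big\|[Hx_i]_0^2\big\|_{L_2,i}\le\sum_{j\ne i}a_j\|\nu_j\|_{L_4,i}\big\|(x_j^\top Hx_i)^2\big\|_{L_4,i}\le C\eta a_iK^2d\le C\eta^2 .$$

Combining each bound with (10) gives, for unit $u$,

$$\|u^\top(z_i-Hx_i)\|_{\psi_2,i}\le C\eta^{3/2},\qquad\|u^\top(z_i-Hx_i)\|_{L_2,i}\le C\eta^{3/2}\sqrt{a_i}.\tag{11}$$

If $a_i=0$, then $z_i=Hx_i$ and (11) is trivial.

Next let $\rho_j:=\xi_j-a_jx_j^\top\Delta^{(i)}$. The normal equations without row $i$ read $\sum_{j\ne i}w_j^{(i)}x_j\rho_j=0$. Also $\Delta-\Delta^{(i)}=G\sum_jw_jx_j\rho_j$. Hence

$$R-R^{(i)}=(z_i-x_i)\xi_i-a_iz_i\,x_i^\top\Delta^{(i)}+G\sum_{j\ne i}\nu_jx_j\rho_j .$$

The inner product of each term with a unit vector $u$ is bounded by a product whose second factor does not involve $u$. We record the conditional $\psi_2$ norms of the factors.

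1. The factors $|u^\top(z_i-x_i)|$ and $|\xi_i|$ have norms at most $CK\sqrt\eta$ and $s_i$. This uses (11) and $\|H-I\|\le C\sqrt\eta$.
2. The factors $|u^\top z_i|$ and $a_i|x_i^\top\Delta^{(i)}|$ have norms at most $CK$ and $CK^2a_i\sqrt D\,s$, by (8) and (11).
3. For $j\neq i$, $\nu_j=0$ whenever $a_j=0$. By Cauchy–Schwarz, the factors can be taken to be $[Gu]_1$ and $\big(\sum_{j\ne i,\,a_j>0}|\nu_j|\rho_j^2/a_j\big)^{1/2}$. By (10), their norms are at most $CK\sqrt{a_i}$ and $CK^2\sqrt{a_iD}\,s$. Here we used
$$\sum_{j\ne i}\|x_j\|^2\rho_j^2\le2(Q^{(i)})^2+4\max_{j\ne i}h_j\,\|\Delta^{(i)}\|^2\le CK^2Ds^2 .$$

Rescale the three first factors to have norm at most $1/3$. Then bound the sum of the products by the product of the sums. This shows that $U_i:=\chi\mathbf 1_{\mathcal A_i}(R-R^{(i)})$ satisfies the hypothesis of Lemma 3 with

$$b_i=CK\sqrt\eta\,\big(s_i+sa_i/\sqrt a\big),\qquad\sum_ib_i^2+10\ell\max_ib_i^2\le CK^2\eta s^2.\tag{12}$$

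**Step 5: Bias cancellation.** Let $F:=\chi R$. Products with a vanishing cutoff are read as zero. Then $F=\sum_i\chi(z_i-x_i)\xi_i$.

Set $A:=\chi(G-I)$ and $A_i:=\chi_i(G^{(i)}-I)$. Outside $\mathcal A_i$, at least one of $\chi,\chi_i$ vanishes. Considering $\mathcal A_i$ and its complement separately gives

$$\chi(z_i-x_i)=A_ix_i+\chi\mathbf 1_{\mathcal A_i}(z_i-G^{(i)}x_i)+e_i,\qquad\|e_i\|\le C\|x_i\|\,|\chi-\chi_i| .$$

Multiply by $\xi_i$, take expectations and sum over $i$. Fix a unit vector $u$.

For the first term, put $\mu_i:=\mathbb E[x_i\xi_i]$. Then $\|\mu_i\|\le CKs_i$ and $\sum_i\mu_i=0$. The matrix $A_i$ is independent of row $i$, so (10) gives

$$\Big|\sum_iu^\top\mathbb E[A_ix_i\xi_i]\Big|=\Big|\sum_iu^\top\mathbb E[A_i-A]\mu_i\Big|\le CK\sum_is_i\big(K^2a_i+\mathbb E|\chi-\chi_i|\big)\le CK(K^2\sqrt a+\kappa)s .$$

By (11), the second term contributes at most $C\eta^{3/2}\sum_i\sqrt{a_i}\,s_i\le C\eta^{3/2}s$. By Cauchy–Schwarz, the third contributes at most $CK\sqrt d\,\kappa s$. Together with (7), these bounds give

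$$\|\mathbb EF\|\le CK\sqrt\eta\,s.\tag{13}$$

**Step 6: Fluctuations and final bound.** The vector $F^{(i)}=\chi_iR^{(i)}$ does not depend on row $i$. Therefore

$$F-\mathbb EF=\sum_i(\mathbb E_i-\mathbb E_{i-1})(F-F^{(i)}).$$

Write $F-F^{(i)}=U_i+W_i$. On $\mathcal A_i$ we have $W_i=(\chi-\chi_i)R^{(i)}$, and outside $\mathcal A_i$ one cutoff vanishes. In either case, (8) gives $\|W_i\|\le CK\sqrt{\eta D}\,s\,|\chi-\chi_i|$.

By Lemma 3 and (12), the martingale formed from the $U_i$ is $CK\sqrt\eta\,s$-sub-Gaussian on an event of probability at least $1-e^{-10\ell}$. By orthogonality and (7), the martingale formed from the $W_i$ has mean squared norm at most $CK^2\eta s^2\delta$. Its norm is therefore at most $CK\sqrt\eta\,s$ with probability at least $1-\delta/2$.

Intersect these two events with the event in (6) and with $\{\Psi\le1\}$, on which $R=F$. The total failure probability is at most $\delta/2+Ce^{-10\ell}\le\delta$. With (13), this proves Theorem 2(a).

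For (b), choose $1/a=C_1K^4(d+\log(K/\delta))$. If $C_1$ is large, then $\eta\le c$ and $\ell\le C\log(Kd/\delta)$. Part (a) gives the sub-Gaussian statement. The seminorm bound follows from (5), after replacing $\delta$ by $\delta/2$.

Finally, the rows (1) have $\xi_i=(\varepsilon_i-\lambda r(X_i))/n$ or $\xi_i=\lambda r(\tilde X_j)/N$. They satisfy (R) because $\mathbb E[X\varepsilon]=0$. The second condition in (3) gives $s_*^2\le2s_\lambda^2$, and Theorem 1 follows. ∎

## 3 Finite-Sample Bound for Stratified PPI

Consider stratified sampling as in [1, 16]. Stratum $k$ has known probability $p_k>0$ and tuning parameter $\lambda_k\in[0,1]$. From it we draw $n_k\ge1$ labeled and $N_k\ge1$ unlabeled points, all independently. Form the rows (1) within each stratum, multiply their entries $a_i,y_i$ by $p_k$, and apply (2) to all rows together.

### 3.1 Assumptions

Within stratum $k$, assume (A1) with the pooled matrix $\Sigma$. Assume also that, within this stratum, $\|\varepsilon-\lambda_kr\|_{\psi_2}\le\sigma_k$ and $\|r\|_{\psi_2}\le\tau_k$.

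### 3.2 The bound

**Corollary 4.** *Let $\delta\in(0,1/2]$, and suppose that for every $k$,*

$$\frac1{p_k}\min\Big\{\frac{n_k}{1-\lambda_k},\frac{N_k}{\lambda_k}\Big\}\ge C_1K^4\Big(d+\log\frac K\delta\Big).$$

*Then, for each bounded $T$, with probability at least $1-\delta$ we have $\|\hat\theta-\theta^\star\|_T\le CKs_{\rm str}\Gamma_\delta(T)$, where*

$$s_{\rm str}^2:=\sum_kp_k^2\Big(\frac{\sigma_k^2}{n_k}+\frac{\lambda_k^2\tau_k^2}{N_k}\Big)+\log\frac{Kd}\delta\,\max_kp_k^2\Big(\frac{\sigma_k^2}{n_k^2}+\frac{\lambda_k^2\tau_k^2}{N_k^2}\Big).$$

*Proof.* Averaging over strata gives $\sum_ia_i=1$, $\sum_ia_i\mathbb E[x_ix_i^\top]=\Sigma$ and $\sum_i\mathbb E[x_i\xi_i]=\mathbb E[X\varepsilon]=0$. Apply Theorem 2(b) with $s_i=p_k\sigma_k/n_k$ or $s_i=p_k\lambda_k\tau_k/N_k$. ∎

### 3.3 Why small strata are allowed

The stratified bound in [1] needs order $d$ points of each type in every stratum, and an invertible second-moment matrix in every stratum. Corollary 4 needs neither, because the proof uses only the pooled Gram matrix. Under proportional allocation, its sample-size condition involves only the totals $n$ and $N$. The second term of $s_{\rm str}^2$ is at most the first whenever all $n_k,N_k\ge\log(Kd/\delta)$.

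## 4 Lower Bounds

**The unweighted estimator.** The bias described in [5, 6] persists for every $\lambda$, even with a perfect predictor.

**Proposition 5.** *For each $d\ge2$ there is a distribution with $\Sigma=I$, $K\le3$, $|\varepsilon|=|r|=1$ and $Y=f(X)$ that has the following property. Let $\lambda\in[0,1]$ and $v:=(1-\lambda)^2/n+\lambda^2/N$. If $\min(n,N)\ge Cd$ and $d\sqrt v\ge C$, then*

$$\mathbb P\big((\hat\theta^{\rm PP}_\lambda-\theta^\star)_1\ge dv/16\big)\ge0.9 .$$

For this distribution, Theorem 1 gives coordinate error of order $\sqrt v$. If $N=n$ and $d$ is a small multiple of $n$, the unweighted error is of constant order, while the reweighted error is of order $n^{-1/2}$.

*Proof.* Let $S$ be a random sign, $B$ be Bernoulli$(1/2)$, and $Z$ be uniform on $\{\pm1\}^{d-1}$, all independent. Take $X=(S,\sqrt2BZ)$ and $Y=f(X)=S(1-2B)$. Then $\theta^\star=0$, and PPI is least squares with weights $a_i$, where $\sum_ia_i^2=v$. Put

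$$P_0:=\sum_ia_i(1-B_i),\qquad P_1:=\sum_ia_iB_i,\qquad P:=\min_\beta\sum_ia_iB_i(S_i-\beta^\top Z_i)^2 .$$

Minimizing the squared loss over the last $d-1$ coordinates leaves $P_0(1-\theta_1)^2+P(1+\theta_1)^2$. So the first coordinate is $(P_0-P)/(P_0+P)$, and $P_0+P\le1$.

Let $b:=\sum_ia_iB_iS_iZ_i$ and $M:=\sum_ia_iB_iZ_iZ_i^\top$. The choice $\beta=b/\|M\|$ shows that $P\le P_1-\|b\|^2/\|M\|$. Expanding $\|b\|^2$ gives

$$\mathbb E\|b\|^2=\frac{(d-1)v}2,\qquad\operatorname{Var}\|b\|^2\le\frac{d^2v^2}{\min(n,N)}+2dv^2 .$$

Also, $P_0-P_1$ has mean zero and variance $v$. The hypotheses force $d\ge C$. By Chebyshev's inequality, and Bernstein's inequality on a net for $M$, with probability at least $0.9$,

$$\|b\|^2\ge dv/4,\qquad P_0-P_1\ge-10\sqrt v,\qquad\|M\|\le2 .$$

On this event, $P_0-P\ge dv/8-10\sqrt v\ge dv/16$. ∎

**All estimators.** For $0<\sigma\le\tau$, let $\mathcal P(\sigma,\tau)$ be the set of pairs (distribution, predictor) with

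$$\tfrac12I\preceq\Sigma\preceq2I,\qquad K\le4,\qquad\|Y-f(X)\|_{\psi_2}\le\sigma,\qquad\|\varepsilon\|_{\psi_2}\le\tau .$$

On this class, $\Gamma_\delta(T)$ is within a factor $\sqrt2$ of its value $\Gamma^0_\delta(T)$ at $\Sigma=I$. We have $\varepsilon-\lambda r=(1-\lambda)\varepsilon+\lambda(Y-f(X))$ and $\|r\|_{\psi_2}\le2\tau$. Hence $\lambda=N/(n+N)$ gives

$$s_\lambda\le3\bar s,\qquad\bar s:=\frac\sigma{\sqrt n}+\frac\tau{\sqrt{n+N}} .$$

This choice requires no knowledge of $\sigma$ or $\tau$.

**Theorem 6.** *Let $T$ be bounded with linear span of dimension $k\ge1$. Let $\delta\le c$ and $n\ge C(k+\log(1/\delta))$. For every estimator $\check\theta$, which may depend on $f,T,\delta,\sigma,\tau$, some member of $\mathcal P(\sigma,\tau)$ satisfies*

$$\mathbb P\big(\|\check\theta-\theta^\star\|_T\ge c\,\bar s\,\Gamma_\delta^0(T)\big)\ge\delta .$$

Thus, when these conditions and (3) hold, the single estimator $\hat\theta_{N/(n+N)}$ is minimax optimal up to constants. We do not claim optimality when $n\ll k$.

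*Proof.* First consider $n'\ge n$ labeled observations from the model $X\sim N(0,I)$, $Y=X^\top\theta+\rho z$, where $z$ is an independent standard normal. Give $\theta$ the prior $N(0,\rho^2I/n')$ on the span of $T$. With probability at least $1/2$, the posterior covariance on that span is at least $\rho^2I/(3n')$. By Anderson's inequality, every estimator has Bayes probability

$$\mathbb P(\|\check\theta-\theta\|_T\ge y)\ge\tfrac12\,\mathbb P\big(\rho\|g\|_T\ge\sqrt{3n'}\,y\big).$$

We have $\mathbb P(\|g\|_T\ge c\Gamma^0_\delta(T))\ge4\delta$. This follows from the Paley–Zygmund inequality if the first term of $\Gamma_\delta^0$ is the larger, and from a one-dimensional Gaussian tail otherwise. The prior gives mass at most $\delta$ to $\{\|\theta\|>\rho\}$. So, for some $\|\theta\|\le\rho$, the error is at least $c\rho\,\Gamma_\delta^0(T)/\sqrt{n'}$ with probability at least $\delta$.

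For the first term of $\bar s$, take $f=0$, $\rho=\sigma/3$ and $n'=n$. These models lie in $\mathcal P(\sigma,\tau)$, and the law of the unlabeled data does not depend on $\theta$.

For the second term, take $\rho=\tau/4$ and $n'=n+N$. Let $\Phi$ be the normal distribution function. Replace the first coordinate $X^{1}$ of $X$ by $h(\lfloor X^1/h\rfloor+\Phi(Y))$, which moves $X$ by at most $h$. Now $Y$ is a function $f_h$ of the new covariate, and $f_h$ does not depend on $\theta$.

As $h\to0$, the new $\Sigma$ tends to $I$ and the new target tends to $\theta$, uniformly over $\|\theta\|\le\rho$. For small $h$ the new models lie in $\mathcal P(\sigma,\tau)$. Their data are a function of $n+N$ observations from the Gaussian model, so the same lower bound holds with half the constant. Taking the larger of the two bounds completes the proof. ∎

## 5 Exact Variance and Data-Driven Tuning

Assume (A1)–(A2), $N\ge n$ and $\Sigma\succeq\kappa_0I$. In this section, constants may depend on $K,K_\varepsilon,K_r,\kappa_0$.

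Fix unit vectors $u_1,\dots,u_J$, and put $A_j:=u_j^\top\Sigma^{-1}X\varepsilon$ and $B_j:=u_j^\top\Sigma^{-1}Xr$. The sandwich variance of [3] for contrast $j$, and its optimum, are

$$v_j(\lambda):=\frac{\operatorname{Var}(A_j-\lambda B_j)}n+\frac{\lambda^2\operatorname{Var}(B_j)}N,\qquad v_j^\star:=\min_{\lambda\in[0,1]}v_j(\lambda).$$

**Choice of $\lambda$.** For $\delta\in(0,1/2]$, let

$$t:=\log(8J/\delta),\qquad\alpha:=(d+t+\log n)/n .$$

Evaluate $A_j,B_j$ on the labeled sample, replacing $\Sigma$ by the labeled Gram matrix and $\theta^\star$ by the ordinary least-squares estimate. Clip the values to $[-\alpha^{-1/8},\alpha^{-1/8}]$. Define $\hat v_j(\lambda)$ from the empirical variances of the clipped values. Let $\hat\lambda_j$ minimize $\hat v_j$ over the uniform grid on $[0,1]$ with spacing $1/\lceil1/\alpha\rceil$.

**Theorem 7.** *If $\alpha\le c$, then with probability at least $1-\delta$, simultaneously for all $j\le J$,*

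$$\big|u_j^\top(\hat\theta_{\hat\lambda_j}-\theta^\star)\big|\le\sqrt{2v_j^\star t}+C\alpha^{1/8}\sqrt{t/n},\qquad|\hat v_j(\hat\lambda_j)-v_j^\star|\le C\alpha^{1/4}/n .$$

Suppose $d+\log(J/\delta)=o(n)$, the distributional constants stay fixed, and $nv_j^\star$ is uniformly bounded below. Then the error bound is $(1+o(1))\sqrt{2v_j^\star t}$. This is the Gaussian union bound at the optimally tuned variance, and it holds for up to $e^{o(n)}$ contrasts.

*Proof.* **Step 1: Variance estimation.** Bernstein's inequality and a net give the following with probability at least $1-\delta/8$. The whitened labeled Gram matrix is within $C\sqrt\alpha$ of $I$. The least-squares error in $\Sigma$-norm is at most $C\sqrt\alpha$. The empirical second moments of $\varepsilon$ and $r$ are at most $C$.

By Cauchy–Schwarz, the plug-in values of $A_j,B_j$ then differ from the true ones by at most $C\sqrt\alpha$ in average absolute value. After clipping, their empirical first and second moments differ by at most $C\alpha^{3/8}$.

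By Hoeffding's inequality, with probability at least $1-\delta/8$, the empirical moments of the clipped true values are within $C\alpha^{-1/4}\sqrt{t/n}\le C\alpha^{1/4}$ of their means, for all $j$. Clipping changes those means by at most $C\alpha^{1/4}$, since fourth moments are bounded. As $|v_j'|\le C/n$, we obtain

$$\sup_{\lambda\in[0,1]}|\hat v_j(\lambda)-v_j(\lambda)|\le C\alpha^{1/4}/n,\qquad v_j(\hat\lambda_j)-v_j^\star\le C\alpha^{1/4}/n .\tag{14}$$

This proves the second claim.

**Step 2: The linear term.** Write $L_\lambda,R_\lambda$ for the vectors $L,R$ built from the rows (1). Let $\lambda_j^\star$ minimize $v_j$. Then

$$u_j^\top L_\lambda=u_j^\top L_{\lambda_j^\star}+(\lambda-\lambda_j^\star)V_j,$$

where $V_j$ is the unlabeled average of $B_j$ minus its labeled average. The quadratic $v_j(\lambda)=\operatorname{Var}(u_j^\top L_\lambda)$ has leading coefficient $\operatorname{Var}V_j$. Therefore

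$$(\hat\lambda_j-\lambda_j^\star)^2\operatorname{Var}V_j\le v_j(\hat\lambda_j)-v_j^\star.\tag{15}$$

Let $Z$ be $u_j^\top L_{\lambda_j^\star}$ or $V_j$, and let $v$ be its variance. It is a sum of independent centered terms, of which $n$ have $\psi_1$ norm at most $C/n$ and $N$ have $\psi_1$ norm at most $C/N$. A third-order expansion gives

$$\log\mathbb Ee^{\gamma Z}\le\gamma^2v/2+C|\gamma|^3/n^2\qquad\text{for }|\gamma|\le cn .$$

Take $\gamma=\sqrt{2t/(v+\alpha^{1/4}/n)}$, which is at most $\sqrt2\,\alpha^{3/8}n$. Chernoff's bound gives

$$|Z|\le\sqrt{2vt}+C\alpha^{1/8}\sqrt{t/n}$$

with probability at least $1-2e^{-t}$. These $2J$ bounds hold together with probability at least $1-\delta/2$. With (14) and (15), they give $|u_j^\top L_{\hat\lambda_j}|\le\sqrt{2v_j^\star t}+C\alpha^{1/8}\sqrt{t/n}$.

**Step 3: The remainder.** Apply Theorem 2(a) at each grid point, with $a=1/n$ and failure probability $\delta/(8(\lceil1/\alpha\rceil+1))$. Then $\eta\le C\alpha$ and $s\le C/\sqrt n$. A union bound over grid points and contrasts gives, with probability at least $1-\delta/4$,

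$$|u_j^\top R_\lambda|\le C\sqrt{\alpha\,(t+\log(1/\alpha))/n}\le C\alpha^{1/8}\sqrt{t/n}$$

for all $j$ and all $\lambda$ in the grid. Adding this to the bound of Step 2 proves the first claim. ∎
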